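# Most likely balls for Gaussian priors: non-existence in C[0,1] and a characterization of reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP estimators in Banach spaces were first constructed as limits of centres of most likely balls. We show that these balls need not exist, even for a non-degenerate Gaussian prior and a smooth convex potential. For the log-Gaussian Cox model on $C[0,1]$ we construct a prior under which no data set gives a most likely ball of any radius. For priors on $C([0,1]^d)$ with Cameron–Martin space $H^s$, $s>d/2$, and potentials bounded on bounded sets, such balls always exist. Finally, a separable Banach space is reflexive if and only if most likely balls of all small radii exist for every equivalent norm, every non-degenerate centred Gaussian prior and every potential that is bounded below and Lipschitz on bounded sets.

## 1 Introduction

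Dashti, Law, Stuart and Voss [3] study posteriors $\mu(du)\propto e^{-\Phi(u)}\mu_0(du)$, where $\mu_0$ is a centred Gaussian measure on a separable Banach space $X$ with Cameron–Martin space $(E,|\cdot|_E)$. Their construction of a MAP estimator starts from the centres of *most likely balls*,
$$z^\delta=\operatorname*{arg\,max}_{z\in X}\mu(B_\delta(z)).$$
Theorem 3.5(i) of [3] says that a subsequence of $(z^\delta)$ converges as $\delta\to0$ if $\Phi$ is bounded below and Lipschitz on bounded sets. We call such potentials *standard*. Wacker [13] identified the Hilbert space arguments in that proof and stated a version for all Banach spaces as his theorem 1. Both statements presuppose that the maximum is attained.

We show that this presupposition is false, and we determine the spaces in which it is true regardless of the choice of equivalent norm.

1. On $C[0,1]$ with the supremum norm there is a non-degenerate Gaussian prior for which the standard potential $\Phi(u)=\int_0^1e^{u(t)}dt$ admits no $z^\delta$ for any $\delta>0$. More generally, under this prior and for any observed Poisson point pattern, no Bayes estimator exists for any loss $\ell(\|u-z\|)$ with $\ell$ nondecreasing, of polynomial growth and non-constant on $(0,\infty)$ (theorem 1).

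2. If $X=C([0,1]^d)$ and $E=H^s$ with $s>d/2$, as for Matérn priors, then $z^\delta$ exists for all $\delta$ whenever $\Phi$ is bounded on bounded sets (theorem 2).

3. Every non-reflexive separable Banach space has an equivalent norm, a non-degenerate Gaussian prior and a standard potential with no $z^\delta$ for any rational $\delta$. Moreover, fix any non-degenerate Gaussian prior on such a space and any continuous convex potential. Then most likely balls exist for all radii and all equivalent norms only if the posterior is symmetric, in which case Anderson's inequality supplies them (theorem 3).

Non-degenerate means of full support. Balls are closed. Spheres are null sets for non-degenerate priors [9, section 2.2], so open balls give the same results.

### 1.1 What is known about $z^\delta$

Klebanov and Wacker [7] pointed out the missing existence proof and worked with almost maximizers instead. Along these lines Lambley [9] proved that MAP estimators exist in every separable Banach space. In particular, for a non-degenerate prior and a standard potential, any family $(z^\delta)$ has a limit point in $E$ which is a MAP estimator [9, theorem 1.1 and lemmata 4.4, 4.5]. Our examples do not affect these results.

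Existence at a fixed radius was studied by Lambley and Sullivan [10], who noted how little was known even for well-behaved reweightings of Gaussian measures. The closest work is that of Schmidt [11]. He proved existence for every Borel probability measure on a separable dual space, which includes the reflexive case. He also gave counterexamples on $c_0$ and on Wiener space. Those that have a density with respect to a Gaussian measure come from conditioning on a one-sided barrier, so $\Phi=+\infty$ on an open set, and they lie outside the hypotheses of [3, 13].

Two related phenomena are known. Medians of non-Gaussian random vectors in $c_0$ and $C[0,1]$ can fail to exist [5]. Also, every non-reflexive space can be renormed so that some three-point set has no Chebyshev centre [8, 12]. In our setting the difficulty is that the measure has full support and a smooth positive density with respect to a Gaussian measure.

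### 1.2 Why a skewed posterior prefers a skewed set

Consider $\mathbb R^3$ with the maximum norm and a posterior on the plane $\zeta_1+\zeta_2+\zeta_3=0$. A ball centred in the plane meets it in a regular hexagon. Moving the centre along $(1,1,1)$ pushes three sides outwards and the other three inwards. If the density is skewed, this gains mass, so the best centre violates a linear relation that all samples satisfy.

A non-degenerate prior satisfies no such relation. In section 2 we therefore hand the violation on, without reducing its size, from one relation to the next at ever finer scales. In the limit an optimal centre would have to be discontinuous. In section 4 the role of $(1,1,1)$ is played by a direction in $X^{**}\setminus X$.

## 2 A posterior on $C[0,1]$ without Bayes estimators

Let $X=C[0,1]$ with the supremum norm. We observe the points $y=(y_1,\dots,y_n)$, $n\ge0$, of a Poisson process with intensity $e^u$, so that
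$$\Phi_y(u)=\int_0^1e^{u(t)}\,dt-\sum_{i=1}^nu(y_i).$$
A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ of at most polynomial growth that is not constant on $(0,\infty)$. For $\pi=(y,\ell)$ and a centred Gaussian random function $U$, put
$$R_U(\pi,z)=\mathbb E\big[e^{-\Phi_y(U)}\ell(\|U-z\|)\big].$$
The Bayes estimators are the minimizers $z\in X$ of this unnormalized risk. The loss $1_{(\delta,\infty)}$ gives $z^\delta$.

Let $\mathcal P_k$ be the set of $\pi$ with
$$n\le k,\qquad y_i\notin(0,1/k),\qquad \ell(r)\le k(1+r)^k,\qquad \ell(k)-\ell(1/k)\ge 1/k .$$
Every $\pi$ lies in some $\mathcal P_k$. By Helly's selection theorem, $\mathcal P_k$ is sequentially compact, with losses converging pointwise. A *$k$-minimizer for $U$* is a minimizer of $R_U(\pi,\cdot)$ for some $\pi\in\mathcal P_k$.

The proof has three ingredients:

1. Open conditions on minimizers survive small changes of the prior.
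2. A small change forces all $k$-minimizers to violate a linear relation.
3. A further small change moves this violation into an arbitrarily short interval.

### 2.1 How to perturb a prior of finite rank

A *model* is a centred Gaussian random function $U$ whose support $F$ is a finite-dimensional space of piecewise affine functions containing the constants. We can write $U=\xi\cdot1+U'$, with a non-degenerate real Gaussian $\xi$ independent of $U'$. Conditioning on $U'$ shows that $\|U-z\|$ has a density, bounded uniformly in $z\in X$.

**Lemma 1** (Stability). *Let $U$ be a model, $k\in\mathbb N$ and $T\subset[0,1]$ finite. The set $Z\subset\mathbb R^T$ of restrictions of $k$-minimizers for $U$ is compact. For every open $\mathcal O\supset Z$ there is $\varepsilon>0$ with the following property: if $V$ is centred Gaussian, independent of $U$, and $\mathbb E\|V\|\le\varepsilon$, then $z|_T\in\mathcal O$ for every $k$-minimizer $z$ for $U+V$.*

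*Proof.* Let $U_n=U+V_n$ with $\mathbb E\|V_n\|\to0$, and let $z_n$ minimize $R_{U_n}(\pi_n,\cdot)$, where $\pi_n\to\pi$ in $\mathcal P_k$. Both claims follow if a subsequence of $z_n|_T$ converges to a point of $Z$. The weights $e^{-\Phi_y(u)}$ are at most $e^{k\|u\|}$, and by Fernique's theorem each exponential moment of $\|U_n\|$ is bounded in $n$.

If $\|z\|\ge2k$, then
$$R_{U_n}(\pi_n,z)-R_{U_n}(\pi_n,0)\ge \frac{e^{-4}}k\,\mathbb P\big(\|U_n\|\le\tfrac1k\big)-\mathbb E\big[e^{k\|U_n\|}k(1+\|U_n\|)^k;\ \|U_n\|>\tfrac12\|z\|\big].$$
The right side is positive for large $n$ and large $\|z\|$. Hence $(z_n)$ is bounded.

Next, for every bounded sequence $(w_n)$ in $X$,
$$R_{U_n}(\pi_n,w_n)-R_U(\pi,w_n)\to0. \tag{1}$$
To see this, let $\eta_n=(\mathbb E\|V_n\|)^{1/2}$. By monotonicity, $\sup_{|r'-r|\le\eta_n}|\ell_n(r')-\ell(r)|\to0$ at every continuity point $r>0$ of $\ell$. The variables $\|U-w_n\|$ are tight and have uniformly bounded densities, and $\mathbb P(\|V_n\|>\eta_n)\to0$. So the difference of the integrands in (1) tends to zero in probability. It is also uniformly integrable, which proves (1).

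Enlarge $T$ to contain $0$, $1$ and all breakpoints of elements of $F$. The piecewise affine interpolant $\tilde z_n$ of $z_n|_T$ satisfies $\|u-\tilde z_n\|\le\|u-z_n\|$ for $u\in F$. Along a subsequence, $\tilde z_n\to z$. Since $R_U(\pi,\cdot)$ is continuous, (1) gives, for every $w\in X$,
$$R_U(\pi,z)\le\liminf R_{U_n}(\pi_n,z_n)\le\lim R_{U_n}(\pi_n,w)=R_U(\pi,w).\qquad\square$$

Call $\delta>0$ a *point of increase* of $\ell$ if $\ell(r)<\ell(r')$ whenever $r<\delta<r'$.

**Lemma 2** (Working radius). *Let $U$ be a model with support $F$, and let $z$ minimize $R_U(\pi,\cdot)$ for some $\pi\in\mathcal P_k$. There is a point of increase $\delta\ge1/k$ such that:*

*(i) $\|u^0-z\|<\delta$ for some $u^0\in F$;*

*(ii) if $\tilde z$ satisfies $\|u-\tilde z\|\le\|u-z\|$ for all $u\in F$, then no $u\in F$ has $\|u-\tilde z\|<\delta<\|u-z\|$.*

*Proof.* If no point of increase exceeded $\operatorname{dist}(z,F)$, then $\ell(\|U-z\|)=\sup\ell$ almost surely, and $0$ would have smaller risk than $z$. There is also a point of increase in $[1/k,k]$. The larger of the two satisfies (i). In (ii), the offending $u$ would form a non-empty open subset of $F$, and $\tilde z$ would have strictly smaller risk. $\square$

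### 2.2 Clusters and their defect

A *layout* $\mathcal I$ is a finite family of disjoint closed subintervals of $[0,1]$, called *cells*, whose union contains $0$ and $1$. Cells may be single points. Let $S(\mathcal I)$ be the space of continuous functions that are constant on each cell and affine on each gap. For $z\in X$, write $z_I$ for the value of $z$ at the midpoint of the cell $I$. Then $\|u\|=\max_I|u_I|$ for $u\in S(\mathcal I)$.

A *cluster* is a set of cells of positive length, consisting of a *hub* $O$ and some *satellites*, together with four groups $G_1,\dots,G_4$ of satellites. There are two types:

* A *hexagon* has six satellites $1^\pm,2^\pm,3^\pm$. Its groups are the three pairs $\{i^+,i^-\}$ and the triple $\{1^+,2^+,3^+\}$.
* A *star* has eight satellites. Its groups are four disjoint pairs.

Write $z_G$ for the average of $z_I$ over $I\in G$. We call $u$ *balanced* on the cluster if $u_{G_a}=u_O$ for $a=1,\dots,4$. The *defect* of $z$ is
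$$D(z)=\max_{a,b}|z_{G_a}-z_{G_b}|.$$
For every $z$ there are balanced values $(v_I)$ on the cluster with
$$|v_I-z_I|\le2D(z)\quad\text{for all satellites } I. \tag{2}$$
For a star, shift each pair. For a hexagon, change only the values on $1^-,2^-,3^-$.

A model is *tidy* if, for some layout with pairwise disjoint clusters, its support is
$$F=\{u\in S(\mathcal I): u\text{ is balanced on every cluster}\}, \tag{3}$$
and the first cell $[0,\tau]$ has positive length and belongs to no cluster. For $\theta>0$, a cluster is *$(k,\theta)$-active* if
$$\theta<D(z)<\frac1{4k}\quad\text{for every $k$-minimizer } z.$$

An *extension* of $U$ is a model $U+V$ with $V$ centred Gaussian and independent of $U$. Its *size* is $\mathbb E[\|V\|+\operatorname{Lip}(V)]$. By lemma 1, a $(k,\theta)$-active cluster stays $(k,\theta)$-active under sufficiently small extensions.

If the support of a model is merely contained in a space of the form (3), we can *complete* it to a tidy model by adding a small non-degenerate Gaussian on that space.

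### 2.3 Creating a defect

**Lemma 3.** *Let $U$ be tidy with $\tau<1/k$. Then $U$ has arbitrarily small tidy extensions with the same clusters and one more, which is $(k,\theta)$-active for some $\theta>0$.*

*Proof.* Let $b$ be a narrow trapezoidal bump with $0\le b\le1$ and a plateau at height $1$. Place three translates $b_i^-$ of $b$ and three translates $b_i^+$ of $b(\cdot/2)$ in $(0,\tau)$, with disjoint supports. Their plateaus are the satellites $i^\pm$ of a hexagon, whose hub is an interval in $(0,\tau)$ disjoint from the supports. Subdivide $[0,\tau]$ to obtain a layout $\mathcal I'$ containing these cells, with $b_i^\pm\in S(\mathcal I')$ and a first cell of positive length.

Put $e_i=b_i^+-b_i^-$ and
$$U'=U+\sum_{i=1}^3\zeta_ie_i,$$
where $\zeta$ is an independent isotropic Gaussian of small variance on the plane $\Pi=\{\zeta_1+\zeta_2+\zeta_3=0\}$. Samples of $U'$ are balanced on all clusters.

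*The defect is small.* Every $k$-minimizer $z$ for $U$ is constant on $[0,\tau]$. Indeed, suppose $z(t)>z(t')$ there, and take $\delta$ and $u^0$ from lemma 2. Let $\tilde z\in S(\mathcal I)$ equal $z(t)$ on $[0,\tau]$ and $z_I$ on the other cells. Changing the value of $u^0$ on $[0,\tau]$ to slightly less than $z(t)+\delta$ contradicts lemma 2(ii). By lemma 1, all $k$-minimizers for $U'$ therefore have $D<1/(4k)$ if the variance of $\zeta$ is small.

*The defect is not zero.* Suppose that $z$ minimizes $R_{U'}(\pi,\cdot)$, with $\pi\in\mathcal P_k$ and $D(z)=0$. Then $z_{i^\pm}=p\pm c_i$ for some $p\in\mathbb R$ and $c\in\Pi$. Define $z^{c,t}\in S(\mathcal I')$ to be $p\pm(c_i+t)$ on $i^\pm$, to be $p$ on the other cells in $[0,\tau]$, and to be $z_I$ on the remaining cells.

For $u\in F$, put $x=u(0)$ and let $m(u)$ be the maximum of $|u_I-z_I|$ over the cells outside $[0,\tau]$. Then $u'=u+\sum\zeta_ie_i$ satisfies
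$$\|u'-z^{c,t}\|=\max\Big\{m(u),\ |x-p|+\max_i|\zeta_i-c_i-t|\Big\}. \tag{4}$$
In particular $\|u'-z^{c,0}\|\le\|u'-z\|$, so $z^{c,0}$ is a minimizer.

No data point lies in the support of any $e_i$. Hence
$$\Phi_y(u')=\Phi_y(u)+e^x\sum_iW(\zeta_i),\qquad W(s)=2\int(e^{sb}-1)+\int(e^{-sb}-1).$$
Let $q_x(\zeta)$ be the density of $\zeta$ multiplied by $\exp(-e^x\sum W(\zeta_i))$. Since $W$ is convex and $W(0)=0$, the function $q_x$ is log-concave and bounded by the density of $\zeta$. It is also invariant under permutations of the coordinates. Put
$$Q_x(c,t,r)=\int_\Pi1\{\max_i|\zeta_i-c_i-t|\le r\}\,q_x(\zeta)\,d\zeta.$$
By (4), the weighted mass of $B_\delta(z^{c,t})$ is
$$P_{c,t}(\delta)=\mathbb E\big[e^{-\Phi_y(U)}\,1\{m(U)\le\delta\}\,Q_x(c,t,\delta-|x-p|)\big],\qquad x=U(0).$$
Consequently
$$R_{U'}(\pi,z^{c,t})-R_{U'}(\pi,z^{0,0})=\int_{(0,\infty)}\big(P_{0,0}(\delta)-P_{c,t}(\delta)\big)\,d\ell(\delta). \tag{5}$$

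By Prékopa's theorem, $Q_x(\cdot,0,r)$ is log-concave. It is permutation invariant, and the cyclic permutations of $c$ average to $0$. Thus $Q_x(c,0,r)\le Q_x(0,0,r)$, and $z^{0,0}$ is a minimizer as well.

Now vary $t$. For $r>0$, the derivative $\partial_tQ_x(0,0,r)$ is a positive multiple of the integral of $q_x(\zeta)-q_x(-\zeta)$ over the side
$$\{\zeta=(r,-a,-a'):\ a,a'>0,\ a+a'=r\}$$
of the hexagon $\{\max_i|\zeta_i|\le r\}$. The function $W(s)-W(-s)=2\int\sinh(sb)$ is strictly superadditive on $(0,\infty)$. Therefore $q_x(\zeta)<q_x(-\zeta)$ on this side, and $\partial_tQ_x(0,0,r)<0$.

For $|t|\le1$ and all $r\in\mathbb R$,
$$|Q_x(0,t,r)-Q_x(0,0,r)|\le\sum_i\mathbb P\big(\big||\zeta_i|-r\big|\le|t|\big)\le C|t|e^{-r}.$$
So we may differentiate (5) at $c=0$, $t=0$ under the integrals. For $\delta$ near the working radius of $z^{0,0}$, the event $\{m(U)<\delta,\ |x-p|<\delta\}$ has positive probability. These $\delta$ form a set of positive $d\ell$-measure. The derivative of (5) is thus strictly positive, which contradicts minimality.

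Hence $D>0$ for all $k$-minimizers for $U'$. The compactness in lemma 1 gives $\theta$, and we complete $U'$. $\square$

### 2.4 Moving a defect without loss

**Lemma 4.** *Let $U$ be tidy with a $(k,\theta)$-active cluster, and let $\eta>0$. Then $U$ has arbitrarily small tidy extensions in which this cluster is replaced by a $(k,\theta)$-active star contained in an interval of length $\eta$. The other clusters are unchanged.*

*Proof.* We refine the layout to $\mathcal I'$ as follows. Replace each satellite $I$ by its left and right thirds $I^+$ and $I^-$. Replace the hub $O$ by its two endpoints and nine intervals $O',A_1^\pm,\dots,A_4^\pm$, with all nine inside an interval of length $\eta$. The new star has hub $O'$ and groups $\{A_a^+,A_a^-\}$.

For each old satellite $I$, define $e_I\in S(\mathcal I')$ to be $\pm1$ on $I^\pm$, to be $\pm1/|G_a|$ on $A_a^\pm$ whenever $I\in G_a$, and to vanish on all other cells. Put $U'=U+\sigma\sum_I\xi_Ie_I$ with independent standard normal $\xi_I$. Every element $u'=u+\sum\alpha_Ie_I$ of its support $F'$ satisfies
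$$u'_{I^\pm}=u_I\pm\alpha_I,\qquad u'_{A_a^\pm}=\frac1{|G_a|}\sum_{I\in G_a}u'_{I^\pm},\qquad u'_{O'}=\tfrac12\big(u'_{A_a^+}+u'_{A_a^-}\big). \tag{6}$$
It also equals $u'_{O'}$ at the endpoints of $O$. In particular, $u'$ is balanced on the new star.

For $z\in X$, let $\bar z\in S(\mathcal I)$ equal $\frac12(z_{I^+}+z_{I^-})$ on each old satellite $I$, and $z_I$ on the other cells. Then $\|u-\bar z\|\le\|u-z\|$ for $u\in F$. If $z$ is a $k$-minimizer for $U$, so is $\bar z$, and the defect on the old cluster satisfies
$$\theta<D(\bar z)<\frac1{4k}. \tag{7}$$
This is an open condition on finitely many values of $z$. By lemma 1, it holds for all $k$-minimizers $z$ for $U'$ when $\sigma$ is small.

We claim that each such $z$ satisfies
$$z_{A_a^\pm}=\frac1{|G_a|}\sum_{I\in G_a}z_{I^\pm}. \tag{8}$$
Define $\tilde z\in S(\mathcal I')$ by the right side of (8) on $A_a^\pm$, by $\bar z_{G_1}$ on the other three cells in $O$, and by the midpoint values of $z$ elsewhere. By (6), for $u'\in F'$ the norm $\|u'-\tilde z\|$ is attained on a cell outside $O$. Hence $\|u'-\tilde z\|\le\|u'-z\|$.

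Suppose that $\Delta=\tilde z_{A_a^+}-z_{A_a^+}\ne0$, and let $\iota$ be its sign. The case of $A_a^-$ is symmetric. Take $\delta\ge1/k$ and $u^0\in F'$ from lemma 2.

By (2) and (7), there are balanced values on the old cluster at distance less than $\delta/2$ from $\bar z$ on the satellites. Adding $\iota\delta/2$ gives balanced values $v_I$ with
$$0<\iota(v_I-\bar z_I)<\delta\quad\text{for all old satellites } I.$$
Let $u\in F$ have these values on the old cluster and the values of $u^0$ on the other cells of $\mathcal I$. For small $r>0$, choose $\alpha_I$ with $\iota(v_I+\alpha_I-z_{I^+})=\delta-r$. Then
$$\iota(v_I-\alpha_I-z_{I^-})=2\iota(v_I-\bar z_I)-\delta+r\in(-\delta,\delta).$$
So $u'=u+\sum\alpha_Ie_I$ has $\|u'-\tilde z\|<\delta$. On the other hand, (6) gives
$$|u'_{A_a^+}-z_{A_a^+}|=\delta-r+|\Delta|>\delta.$$
This contradicts lemma 2(ii) and proves (8).

By (8), the defect of $z$ on the new star equals $D(\bar z)$. So the star is $(k,\theta)$-active by (7). Finally we complete $U'$, keeping the new star and dropping the old cluster. $\square$

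**Theorem 1.** *There is a non-degenerate centred Gaussian prior on $C[0,1]$, with Lipschitz samples, such that for every finite point pattern $y$ and every loss $\ell$, the posterior $\mu^y\propto e^{-\Phi_y}\mu_0$ has no minimizer of*
$$z\mapsto\int\ell(\|u-z\|)\,\mu^y(du),\qquad z\in C[0,1].$$
*In particular, $\mu^y$ has no most likely ball of any radius. Such priors are weakly dense among the centred Gaussian measures on $C[0,1]$.*

*Proof.* Start with a tidy model $U_0$ without clusters and with $\tau<1$. By interpolation, the laws of these models are weakly dense among the centred Gaussian measures.

Suppose that $U_{n-1}$ is tidy, has $\tau<1/n$, and has $n-1$ clusters, the $k$-th being $(k,\theta_k)$-active. We obtain $U_n$ in three steps.

1. By lemma 3, add an $(n,\theta_n)$-active cluster.
2. By lemma 4, move each of the $n$ clusters into an interval of length $1/n$.
3. Subdivide all gaps and all cells outside the clusters into pieces shorter than $1/(n+1)$, keeping a first cell of positive length, and complete.

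All extensions are taken small enough to preserve activity, with the same $\theta_k$. By lemma 1 there is $\varepsilon_n>0$ such that the $n$ activity conditions also hold for $U_n+V$ whenever $V$ is an independent centred Gaussian with $\mathbb E\|V\|\le\varepsilon_n$. Fix any $\varepsilon_0>0$, and make the total size of round $n$ at most $2^{-n}\min_{j<n}\varepsilon_j$.

Then $U_n$ converges to a Gaussian $U_\infty$ with Lipschitz samples, and $\mathbb E\|U_\infty-U_n\|\le\varepsilon_n$ for all $n\ge0$. The support of $U_\infty$ contains that of each $U_n$. The latter contains every function of the $n$-th layout that takes a single value on each cluster. By uniform continuity these functions approximate any element of $C[0,1]$ as $n\to\infty$. So $U_\infty$ is non-degenerate.

If $z$ were a $k$-minimizer for $U_\infty$, its defect on the $k$-th cluster of $U_n$ would exceed $\theta_k$ for every $n\ge k$. Then $z$ would oscillate by more than $\theta_k$ on intervals of length $1/n$, which contradicts uniform continuity. $\square$

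**Remark 1.** For the empty pattern, $\Phi(u)=\int e^u$ is nonnegative, convex, analytic and Lipschitz on bounded sets. So [3, theorem 3.5(i)] and [13, theorem 1] fail as stated.

The loss $\ell(r)=r$ shows that there is no posterior median for the supremum norm. There is also no smallest credible ball at any level in $(0,1)$: any ball can be replaced by one of the same radius and larger mass, which can then be shrunk.

## 3 Sobolev priors

For the usual priors the picture is different. Let $\Omega=[0,1]^d$ and $X=C(\Omega)$. Let $\mu_0$ be a centred Gaussian measure on $X$ with $E=H^s(\Omega)$, up to equivalence of norms, for some $s>d/2$. We compare the cost of a steep jump in a sample with the cost of a much lower bump of the same width.

Fix $t_0\in\Omega$ and put $Q_\rho=\{t\in\Omega:|t-t_0|_\infty\le\rho\}$.

**Lemma 5** (Steep bounded samples are rare). *For $R,\omega>0$ there is $\kappa>0$ such that, for all small $\rho$,*
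$$\mu_0\Big(\|u\|\le R,\ \max_{t\in Q_\rho}|u(t)-u(t_0)|>\omega/2\Big)\le\exp(-\kappa\rho^{d-2s}).$$

*Proof.* Let $Q\subset\Omega$ be a cube of side $\Lambda\rho$ containing $Q_\rho$. Let $P$ be tensor product polynomial interpolation of degree $\lceil s\rceil$ on the equispaced grid of $Q$. By scaling, $Pu$ has Lipschitz constant at most $C\|u\|/(\Lambda\rho)$ on $Q$. Fix $\Lambda$ so large that $Pu$ oscillates by at most $\omega/4$ on $Q_\rho$ whenever $\|u\|\le R$.

On the event in question, the seminorm $p(u)=\max_Q|u-Pu|$ exceeds $\omega/8$. Its median is below $\omega/16$ for small $\rho$, because $p(u)\to0$ for every continuous $u$. Sobolev embedding and the Bramble–Hilbert lemma [4] give $p(h)\le\sigma|h|_E$ on $E$, with $\sigma=C(\Lambda\rho)^{s-d/2}$. Now apply the Gaussian concentration inequality $\mu_0(p>\operatorname{med}p+r)\le e^{-r^2/2\sigma^2}$ [1]. $\square$

**Theorem 2.** *Let $\mu_0$ be as above, and let $\Phi$ be measurable and bounded on bounded sets, with $e^{-\Phi}\in L^1(\mu_0)$. Then the posterior $\mu$ has a most likely ball of every radius $\delta>0$.*

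*Proof.* Let $M=\sup_z\mu(B_\delta(z))>0$. For a bounded function $z$, not necessarily continuous, put
$$T(z)=\{u\in X:|u-z|\le\delta\text{ on }\Omega\}.$$
A compact subset of $T(z)$ is equicontinuous, so it lies in the $\delta$-ball around its continuous pointwise midrange. Hence $\mu(T(z))\le M$.

A maximizing sequence $(z_n)$ in $X$ is bounded. By separability we may assume that $\|u-z_n\|$ converges for every $u\in X$. Let $z=\limsup z_n$ pointwise. Any $u$ lying in infinitely many $B_\delta(z_n)$ lies in $T(z)$, so Fatou's lemma gives $\mu(T(z))=M$. We show that $z$ is continuous.

Let $z_*\le z^*$ be its lower and upper semicontinuous envelopes, so that
$$T(z)=\{u\in X: z^*-\delta\le u\le z_*+\delta\}.$$
Point evaluations have no atoms, so $z^*-z_*<2\delta$ everywhere. Suppose that $\omega=z^*(t_0)-z_*(t_0)>0$. Put $b=z^*(t_0)$ and $c=b-\omega/2$. Let $z'$ equal $c$ on $Q_\rho$ and $z$ elsewhere.

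Every $u\in T(z)\setminus T(z')$ has $|u(t_0)-c|\le\delta-\omega/2$, while $|u(t)-c|>\delta$ for some $t\in Q_\rho$. By lemma 5,
$$\mu_0\big(T(z)\setminus T(z')\big)\le\exp(-\kappa\rho^{d-2s}). \tag{9}$$

Now fix $0<\varepsilon<\omega/10$. A partition of unity gives $u_0\in X$ with $z^*-\delta<u_0<z_*+\delta$ and $u_0(t_0)<b-\delta+\varepsilon$. By compactness and semicontinuity, $B_r(u_0)\subset T(z)$ for some $r\in(0,\varepsilon)$. Let $h_\rho$ be a rescaled smooth bump supported in $Q_\rho$, with
$$0\le h_\rho\le1,\qquad h_\rho(t_0)=1,\qquad |h_\rho|_E^2\le C\rho^{d-2s}.$$

Every $v\in B_r(u_0-2\varepsilon h_\rho)$ has $v(t_0)<b-\delta$, so $v\notin T(z)$. For small $\rho$ it satisfies $|v-(b-\delta)|\le5\varepsilon$ on $Q_\rho$, so $v\in T(z')$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mu_0(A+h)\ge\mu_0(A)^2e^{-|h|_E^2}$. Therefore
$$\mu_0\big(T(z')\setminus T(z)\big)\ge\mu_0(B_r(u_0))^2\exp(-4C\varepsilon^2\rho^{d-2s}). \tag{10}$$

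Choose $\varepsilon$ with $4C\varepsilon^2<\kappa$ and let $\rho\to0$. The sets in (9) and (10) lie in a fixed bounded set, on which $\Phi$ is bounded. So eventually $\mu(T(z'))>\mu(T(z))=M$, a contradiction. $\square$

## 4 Non-reflexive spaces

In this section $(X,\|\cdot\|)$ is separable and not reflexive. We use three facts:

1. For a skewed measure and a suitable norm, some set of diameter $2\delta$ has more mass than any $\delta$-ball.
2. Non-reflexivity turns such a set into an increasing sequence of norms along which the maximal ball mass drops in the limit.
3. Suitable convex combinations of these norms have no most likely ball.

The last step adapts the idea of rapidly decreasing convex weights from proofs of James's theorem [6]. We treat it first.

### 4.1 Chains of norms

Call a Borel probability measure $\mu$ *admissible* if its support is a non-zero linear subspace and it is log-concave, that is,
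$$\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t\quad\text{for compact } A,B \text{ and } t\in(0,1).$$
Posteriors with a non-trivial centred Gaussian prior and a continuous convex potential are admissible [2].

For a norm $N\le L\|\cdot\|$, put
$$M_\mu(N,\delta)=\sup_{z\in X}\mu\{x:N(x-z)\le\delta\}.$$
For admissible $\mu$, the function $\log M_\mu(N,\cdot)$ is concave and lies between $\log\mu\{\|x\|\le\delta/L\}$ and $0$. Consequently, for each $\delta_0>0$,
$$M_\mu(N,\cdot)\text{ is Lipschitz on }[\delta_0,\infty),\text{ with a constant depending only on }\mu,L,\delta_0. \tag{11}$$

A *chain* is a nondecreasing sequence of norms $N_J$, defined for all sufficiently large integers $J$, with $L^{-1}\|\cdot\|\le N_J\le L\|\cdot\|$ for some $L$. Write $N_\infty=\sup_JN_J$. A *stage* $S$ is an admissible measure together with a chain. Put
$$m_S(\delta)=\lim_JM_\mu(N_J,\delta)\ \ge\ M_\mu(N_\infty,\delta).$$
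We say that $S$ has a *gap* at $\delta$ if this inequality is strict. A point $z$ is *$(\varepsilon,J)$-good* for $S$ at $\delta$ if
$$\mu\{N_J(x-z)\le\delta+\varepsilon\}\ge m_S(\delta)-\varepsilon.$$
If one point is $(\varepsilon,J)$-good for infinitely many $J$, then $M_\mu(N_\infty,\delta+\varepsilon)\ge m_S(\delta)-\varepsilon$. Together with (11), this shows:

**(G)** *If $S$ has a gap at $\delta$ and $\varepsilon$ is small, no point is $(\varepsilon,J)$-good at $\delta$ for infinitely many $J$.*

The distance between two pairs $(\mu,N)$ and $(\mu',N')$ is the Prokhorov distance of the measures plus $\sup_{x\ne0}|\log(N(x)/N'(x))|$. A stage $S'$ is *$s$-close* to $S$ if each of its indices $J$ is an index of $S$ and the corresponding pairs have distance at most $s$.

**Lemma 6** (Perturbation). *Given $S$, $\delta$ and $\varepsilon$, the following hold for all small $s>0$.*

*(i) If $(\mu',N')$ is within $s$ of $(\mu,N_J)$, the centre of any most likely $N'$-ball of radius $\delta$ for $\mu'$ is $(\varepsilon,J)$-good for $S$.*

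*(ii) If $S'$ is $s$-close to $S$, every $(\varepsilon/2,J)$-good point for $S'$ is $(\varepsilon,J)$-good for $S$.*

*Proof.* For pairs within distance $s$, and all $z$ and $r$,
$$\mu\{N_J(x-z)\le e^{-s}r-Ls\}-s\ \le\ \mu'\{N'(x-z)\le r\}\ \le\ \mu\{N_J(x-z)\le e^sr+Ls\}+s.$$
By the left inequality and (11), $M_{\mu'}(N',\delta)\ge m_S(\delta)-\varepsilon/4$ for small $s$, uniformly in $J$. The right inequality now gives both claims. $\square$

**Lemma 7** (Freezing). *Given $S$, $\delta$, $\varepsilon$ and $\lambda\in(0,1)$, there is $\varepsilon'>0$ such that the following holds for all large $J_0$. Let $S'$ have the same measure and the chain*
$$N'_J=(1-\lambda)N_{J_0}+\lambda N_J,\qquad J\ge J_0.$$
*Then every $(\varepsilon',J)$-good point for $S'$ at $\delta$ is $(\varepsilon,J)$-good for $S$ at $\delta$.*

*Proof.* In the support of $\mu$, choose a unit vector $e$ and a compact set $K$ with $\mu(K)\ge1-\varepsilon/2$. Put $R=2L(\delta+\varepsilon)$. By compactness, all open $\|\cdot\|$-balls of radius $\lambda\varepsilon/(4L)$ centred in $K+[-R,R]e$ have mass at least some $\omega>0$. By (11), we can choose $\varepsilon'\le\varepsilon/2$ such that, for large $J_0$,
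$$M_\mu(N_{J_0},\delta+\varepsilon')<m_S(\delta)-\varepsilon'+\omega. \tag{12}$$

Let $z$ be $(\varepsilon',J)$-good for $S'$, and put
$$A'=\{N'_J(x-z)\le\delta+\varepsilon'\},\qquad A_0=\{N_{J_0}(x-z)\le\delta+\varepsilon'\}\supset A'.$$
Since $m_{S'}\ge m_S$, we have $\mu(A')\ge m_S(\delta)-\varepsilon'$. Then (12) gives $\mu(A_0\setminus A')<\omega$. It suffices to show that $N_J(x-z)\le\delta+\varepsilon$ on $A'\cap K$.

Suppose this fails at $x_0$. By convexity it fails along a whole ray from $x_0$, in direction $e$ or $-e$. This ray contains a point $x_1\in K+[-R,R]e$ with
$$N'_J(x_1-z)=\delta+\varepsilon'+\lambda\varepsilon/4.$$
Since $N_J(x_1-z)>\delta+\varepsilon'+\varepsilon/2$, we get $N_{J_0}(x_1-z)<\delta+\varepsilon'-\lambda\varepsilon/4$. So the open ball of radius $\lambda\varepsilon/(4L)$ around $x_1$ lies in $A_0\setminus A'$, a contradiction. $\square$

### 4.2 How to open a gap

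**Lemma 8.** *Let $S$ be a stage. Suppose that a compact set $A$ of $N_\infty$-diameter at most $2\delta$ has $\mu(A)>M_\mu(N_\infty,\delta)$. Then there are stages arbitrarily close to $S$, with the same measure, that have a gap at $\delta$.*

*Proof.* We may assume that $S$ has no gap, so that $m:=m_S(\delta)=M_\mu(N_\infty,\delta)$. Fix a small $s>0$, and let $t>0$ be much smaller.

*A set close to a ball.* Choose a compact subset $B$ of some $N_\infty$-ball of radius $\delta$, centred at $z_0$, such that $\mu(B)\ge m/2$ and $\mu(B)^{1-t}\mu(A)^t>m$. The first condition bounds $z_0$ independently of $t$. The compact set $A_t=(1-t)B+tA$ has diameter at most $2\delta$, and
$$\mu(A_t)>m,\qquad N_\infty(x-z_0)\le\delta+Ct\quad\text{on }A_t, \tag{13}$$
with $C$ independent of $t$.

*Finitely many functionals.* We claim that there are $J_0$ and finitely many $g_i\in X^*$, with $|g_i|\le N_{J_0}$, such that
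$$\beta:=\sup_z\mu\{\max_i|g_i(x-z)|\le\delta\}<\mu(A_t). \tag{14}$$
Let $3\gamma=\mu(A_t)-m$. Choose $J_0$ and $h>0$ with $M_\mu(N_{J_0},\delta+3h)<m+\gamma$, and work in the norm $N_{J_0}$. Let $T$ be a finite $h$-net of a compact set $K$ with $\mu(K)>1-\gamma$.

Consider a subset $T'\subset T$ that lies in no ball of radius $\delta+2h$. Apply the Hahn–Banach theorem to the diagonal of $\ell^\infty(T';X)$. This gives functionals $(\varphi_x)_{x\in T'}$ whose dual norms sum to at most $1$, with
$$\sum_x\varphi_x=0,\qquad\sum_x\varphi_x(x)\ge\delta+2h.$$
Let the $g_i$ consist of $0$ and the normalizations of all non-zero $\varphi_x$ obtained in this way.

Given $z$, let $T'$ be the set of net points within $h$ of $K_z=K\cap\{\max_i|g_i(x-z)|\le\delta\}$. Then $|g_i(x-z)|\le\delta+h$ on $T'$. So $T'$ lies in a ball of radius $\delta+2h$, since otherwise
$$\delta+2h\le\sum_x\varphi_x(x-z)\le\delta+h.$$
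Hence $K_z$ lies in a ball of radius $\delta+3h$, and $\beta\le m+2\gamma$. This proves (14).

By (13) and the diameter bound, there are numbers $|b_i|\le Ct$ with
$$|g_i(x-z_0)-b_i|\le\delta\quad\text{on }A_t. \tag{15}$$

*A direction in the bidual.* We use Helly's lemma: any $w\in X^{**}$ agrees on finitely many given functionals with an element of $X$ of norm less than $\|w\|+\varepsilon$. Start from an element of $X^{**}$ of norm less than $2$ at distance $1$ from $X$. Subtracting an element of $X$ given by Helly's lemma, we obtain $w$ with
$$\|w\|<4,\qquad\operatorname{dist}(w,X)=1,\qquad w(g_i)=0\text{ for all } i.$$

Choose $f_j\in X^*$ with $\|f_j\|\le2$ and $w(f_j)=1$, vanishing on the first $j$ terms of a dense sequence. Then $f_j\to0$ uniformly on compact sets. Given $\eta>0$, we discard finitely many terms so that $|f_j|\le\eta$ on $A_t-z_0$ for all $j$. Helly's lemma also gives $w_J\in X$ with
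$$\|w_J\|\le4,\qquad g_i(w_J)=0\text{ for all } i,\qquad f_j(w_J)=1\text{ for } j\le J.$$

*The new chain.* For $J\ge J_0$, define
$$N'_J=\max\Big\{\max_i\big|g_i+t^{-1/2}b_if_1\big|,\ (1-s)N_J\Big\}+C\sqrt t\,\max_{j\le J}|f_j-f_1|.$$
Then $(1-s)N_J\le N'_J\le N_J+6C\sqrt t\,\|\cdot\|$. So the resulting stage $S'$ is as close to $S$ as we wish.

Since $\sup_j|f_j-f_1|\ge|f_1|$ on $X$, we have $N'_\infty\ge\max_i|g_i|$. Hence $M_\mu(N'_\infty,\delta)\le\beta$.

On the other hand, take $t$ so small that $(1-s)(\delta+Ct+4L\sqrt t)\le\delta$. Then (13) and (15) give
$$N'_J(x-z_0-\sqrt t\,w_J)\le\delta+3C\eta\quad\text{for all }x\in A_t\text{ and }J\ge J_0.$$
By (11), $m_{S'}(\delta)\ge\mu(A_t)-C'\eta$, with $C'$ independent of $\eta$. For small $\eta$ this exceeds $\beta$. $\square$

The sets $A$ come from the classical construction of bodies of constant width.

**Lemma 9.** *Let $\nu$ be a probability measure with continuous density $\rho$ on $\mathbb R^n$, $n\ge2$. Let $\Gamma$ be a symmetric convex body with smooth boundary of positive curvature, and let $c$ maximize $\nu(c+\Gamma)$. If $\rho(c+x)\ne\rho(c-x)$ for some $x\in\partial\Gamma$, there is a compact set $A$ with $A-A\subset2\Gamma$ and $\nu(A)>\nu(c+\Gamma)$.*

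*Proof.* The Gauss map $\mathbf n$ of $\Gamma$ is an odd diffeomorphism onto the sphere. So there is a smooth odd function $\psi$ on the sphere with
$$\int_{\partial\Gamma}\psi(\mathbf n(x))\,\rho(c+x)\,dS(x)>0.$$
For small $t$, adding $t\psi$ to the support function of $\Gamma$ gives the support function of a convex body $\Gamma_t$. Since $\psi$ is odd, $\Gamma_t-\Gamma_t=2\Gamma$. The integral above is the derivative of $\nu(c+\Gamma_t)$ at $t=0$. $\square$

### 4.3 Reflexivity or symmetry

**Theorem 3.** *Let $X$ be a separable non-reflexive Banach space.*

*(a) Let $g\in X^*\setminus\{0\}$, and let $\delta_1,\delta_2,\dots$ be positive numbers. There are a non-degenerate centred Gaussian prior and an equivalent norm, arbitrarily close to the given one, such that the posterior with potential $\Phi(x)=e^{g(x)}$ has no most likely ball of radius $\delta_k$ for any $k$.*

*(b) Let $\mu$ be the posterior for any non-degenerate centred Gaussian prior and any continuous convex $\Phi:X\to\mathbb R$. Then $\mu$ has most likely balls of all radii in all equivalent norms if and only if it is symmetric about some point.*

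*Proof of (a).* **Step 1: a gap at a given radius.** Let $S$ be a stage whose measure is the posterior for a centred Gaussian prior with finite-dimensional support $F$, where $\dim F\ge2$ and $g|_F\ne0$. We show that, for any $\delta$, there are stages arbitrarily close to $S$ with the same measure and a gap at $\delta$.

Fix a small $s>0$. For large $J_0$, there is a norm $p$ on $F$ with smooth, positively curved unit sphere such that $(1-s)N_\infty\le p\le N_{J_0}$ on $F$. Extend it to $X$ by
$$p(x)=\inf_{y\in F}\big(p(y)+N_{J_0}(x-y)\big),$$
and put
$$\tilde N_J=\max\{p,(1-s)N_J\}+s\operatorname{dist}(\cdot,F),\qquad J\ge J_0.$$
This chain is close to the original one and equals $p$ on $F$.

The density $\rho$ of $\mu$ on $F$ satisfies
$$\log\rho(c-x)-\log\rho(c+x)=2\langle c,x\rangle_E+2e^{g(c)}\sinh g(x).$$
This cannot vanish on the whole sphere $\{p=\delta\}$ of $F$. If it did, $\langle c,\cdot\rangle_E$ would vanish on $F\cap\ker g$ and so be a multiple of $g$. Then $\sinh$ would be linear on an interval.

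Let $I(r)$ be the supremum of the masses of compact subsets of $F$ of $p$-diameter at most $2r$. By lemma 9, the largest mass of a $\delta$-ball centred in $F$ is less than $I(\delta)$. By continuity in the radius, there is $\eta\in(0,\delta)$ such that the masses of $\tilde N_\infty$-balls of radius $\delta$ centred within $\eta$ of $F$ are also bounded away from $I(\delta)$.

Any other such ball meets $F$ in a set of $p$-diameter at most $2(\delta-s\eta)$, so its mass is at most $I(\delta-s\eta)$. The function $I$ is nondecreasing, log-concave, less than $1$, and tends to $1$. It is therefore strictly increasing. Altogether $M_\mu(\tilde N_\infty,\delta)<I(\delta)$, and lemma 8 applies.

**Step 2: the induction.** We construct stages $S_n=(\mu_n,(N_{n,J})_J)$ of the above kind and numbers $\varepsilon_n>0$ such that:

* ($\alpha$) no point is $(\varepsilon_n,J)$-good for $S_n$ at $\delta_n$ for infinitely many $J$;
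* ($\beta$) at each of $\delta_1,\dots,\delta_n$, every $(\varepsilon_{n+1},J)$-good point for $S_{n+1}$ is $(\varepsilon_n,J)$-good for $S_n$.

Start with a two-dimensional prior on whose support $g\neq0$, and with the constant chain $\|\cdot\|$. Step 1 and (G) give $S_1$ and $\varepsilon_1$. Let $(x_n)$ be dense in $X$.

Given $S_n$ and $\varepsilon_n$, choose $s_n$ by lemma 6 for $\varepsilon_n$ and the radii $\delta_1,\dots,\delta_n$. Then proceed as follows.

1. Apply lemma 7 to these radii, with a small $\lambda$ and a freezing index $J_n\ge n$. This gives $S'$ and $\varepsilon'$.
2. Add $\sigma_n\xi_nx_n$ to the prior, with $\xi_n$ an independent standard normal variable, $\sigma_n>0$ and $\sigma_n\|x_n\|\le2^{-n}$.
3. Apply step 1 at $\delta_{n+1}$. This gives $S_{n+1}$.

Since $e^{-\Phi}$ is bounded and continuous, $S_{n+1}$ can be made arbitrarily close to $S'$. Lemma 6(ii) and (G) then give ($\beta$) and the next instance of ($\alpha$), for some $\varepsilon_{n+1}\le\varepsilon'/2$.

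If $L$ is the constant of the chain of $S_n$, the frozen norms lie between $N_{n,J_n}$ and $(1+\lambda L^2)N_{n,J_n}$. So we can also arrange that every pair $(\mu_{n+1},N_{n+1,J})$ is within $2^{-n}\min_{k\le n}s_k$ of $(\mu_n,N_{n,J_n})$.

The pairs $(\mu_n,N_{n,J_n})$ therefore converge to a pair $(\mu,N)$, which is within $s_n$ of the $n$-th pair. Here $\mu$ is the posterior for a non-degenerate centred Gaussian prior. The norm $N$ is equivalent to $\|\cdot\|$, and as close to it as we wish.

Suppose that $z$ is the centre of a most likely $N$-ball of radius $\delta_k$ for $\mu$. By lemma 6(i), $z$ is $(\varepsilon_n,J_n)$-good for $S_n$ at $\delta_k$ for all $n\ge k$. By ($\beta$), it is $(\varepsilon_k,J_n)$-good for $S_k$. Since $J_n\to\infty$, this contradicts ($\alpha$).

*Proof of (b).* If $\mu$ is symmetric about $c$, log-concavity gives $\mu(B_\delta(z))\le\mu(B_\delta(c))$ in every equivalent norm.

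Suppose that $\mu$ is not symmetric. By considering characteristic functions, we find $g\in X^*$ whose law is not symmetric about its mean. Extend $g$ to a continuous linear surjection $a=(g,g'):X\to\mathbb R^2$. The image $\nu$ of $\mu$ under $a$ is not symmetric. Conditioning the prior on $a$ and using Prékopa's theorem shows that its density $\rho$ is a Gaussian density times a positive log-concave function. So $\rho$ is continuous and strictly log-concave, with a unique maximizer $x_*$.

We claim that some ellipse satisfies the hypothesis of lemma 9. Suppose not, and fix $v\ne0$. Let $\Gamma_\varepsilon$ be the ellipse with semi-axes $v$ and $\varepsilon v^\perp$. Then there is $c_\varepsilon$ with $\rho(c_\varepsilon+x)=\rho(c_\varepsilon-x)$ for all $x\in\partial\Gamma_\varepsilon$.

On each line through $c_\varepsilon$, the maximizer of $\rho$ lies in $c_\varepsilon+\Gamma_\varepsilon$. In particular $x_*\in c_\varepsilon+\Gamma_\varepsilon$, so $c_\varepsilon\to c$ along some sequence $\varepsilon\to0$. The chords through $c_\varepsilon$ in directions not parallel to $v$ shrink to $c$. Hence $c$ maximizes $\rho$ along all these directions, and by continuity $c=x_*$. Since $v\in\partial\Gamma_\varepsilon$, we get $\rho(x_*+v)=\rho(x_*-v)$. As $v$ was arbitrary, $\nu$ is symmetric, a contradiction.

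Take such an ellipse $\Gamma$ and the set $A$ from lemma 9. After shrinking $A$ slightly, its diameter in the norm $\|\cdot\|_\Gamma$ is less than $2$, and still $\nu(A)>\max_c\nu(c+\Gamma)$. Choose a compact set $A'\subset a^{-1}(A)$ with $\mu(A')>\max_c\nu(c+\Gamma)$.

For small $\varepsilon$, the norm $N(x)=\|a(x)\|_\Gamma+\varepsilon\|x\|$ gives $A'$ diameter at most $2$, while $M_\mu(N,1)<\mu(A')$. Lemma 8, applied to the constant chain $N$, gives a stage $S_1$ with measure $\mu$ and a gap at $1$.

Now run step 2 for this single radius with freezing only, that is, with $S_{n+1}=S'$ and $\varepsilon_{n+1}=\varepsilon'$. Condition ($\alpha$) is needed only for $n=1$. The measure never changes, and in the limit norm it has no most likely ball of radius $1$. $\square$

**Corollary 1.** *A separable Banach space $X$ is reflexive if and only if, for every equivalent norm, every non-degenerate centred Gaussian prior and every standard potential, $z^\delta$ exists for all sufficiently small $\delta$.*

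*Proof.* In reflexive spaces, existence for every $\delta$ is [11, theorem 2.1]. For the converse, apply theorem 3(a) with $\delta_k=1/k$ and note that $e^g$ is standard. $\square$

**Remark 2.** In reflexive spaces and in the setting of theorem 2, the results of [9] quoted in section 1.1 give the conclusion of [13, theorem 1] for non-degenerate priors and standard potentials. Theorem 1 excludes all radii at once, whereas theorem 3(a) excludes a prescribed countable set. We do not know whether all radii can be excluded in some renorming of every non-reflexive separable space.
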